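# On variable screening using the log odds ratio filter with a small threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log odds ratio filter of Yang, Wu and Yin truncates empirical conditional distribution functions at a threshold $\tau$. The suggested value $10^{-5}$ is below $1/n$ at ordinary sample sizes, and in that range the existing sure screening bound is vacuous. We ask what the filter detects when $\tau\le 1/n$, the variables are continuous, and $d\le n$ out of $p$ features are kept. Suppose that the competing features are independent noise. For $p=n^c$ with $c>1$, the fused filter loses, with probability tending to one, any fixed feature whose untruncated log odds ratio statistic is finite. A feature having a Gaussian copula with the response, with fixed correlation $\rho\ne0$, is kept when $\log p=n^{\xi}$ with $\xi<\rho^2$ and is lost when $\xi>\rho^2$. For $p=n^c$, the critical correlation is $\frac14\sqrt{\log\log n/\log n}$. A small threshold can also be optimal. In a shifted exponential model with $n\tau\to0$ and $1\ll\log(p/d)\ll\sqrt n$, the two-slice filter detects shifts of order $\log(p/d)/n$, with the best constant attainable by any screening rule.

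**MSC2020 subject classifications:** Primary 62G20, 62G30; secondary 62H20.

**Keywords and phrases:** Feature screening, log odds ratio filter, exceedance statistics, phase transition.

**Contents**

1. Introduction
2. Log odds ratio filter
3. Theory
4. Examples
5. Discussions

Appendix

References

## 1. Introduction

When the number of features $p$ far exceeds the sample size $n$, it is common to rank the features by their marginal association with the response and keep the leading $d$. Fan and Lv [3] introduced this approach together with its basic requirement, the sure screening property: the important features should survive with probability tending to one. The Kolmogorov filter [7] and its fused version [8] are model-free procedures of this kind, and both are invariant under monotone transformations.

The Kolmogorov distance is insensitive to differences between small probabilities. For this reason, Yang, Wu and Yin [16] compare conditional distribution functions on the logit scale, through

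$$
R_{Y|X_j}=\sup_{x_1,x_2}\sup_y\big|\operatorname{logit}F(y\mid X_j=x_1)-\operatorname{logit}F(y\mid X_j=x_2)\big|. \tag{1.1}
$$

To keep the logarithms finite, they truncate the distribution functions to $[\tau,1-\tau]$, and they suggest $\tau=10^{-5}$. Their Theorem 1 bounds the probability of a screening error by an expression containing $p\exp(-n\tau^2\Delta^2/\log n)$, where the population gap $\Delta$ is at most $2\log(1/\tau)$. The bound says nothing when $\tau\le1/n$. For the suggested threshold, this covers every sample size up to $10^5$, and the numerical work in [16] has $n\le500$.

In this paper we ask what the filter detects when its threshold is smaller than the weight of one observation. A slice with no response in some tail then contributes the large term $\log(1/\tau)$, and every feature has such a slice. What separates the features is how many observations another slice places in that tail. The answer therefore depends on the tails of the joint distribution. For continuous variables, independent noise features and $\tau\le1/n$, we find three kinds of behavior.

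1. A feature for which the untruncated statistic (1.1) is finite is lost by the fused filter once $p/d$ exceeds a sufficiently large power of $\log n$ (Theorem 1). This includes the proportional odds model [9] with a bounded effect, however large.
2. For a Gaussian copula with fixed correlation $\rho\ne0$ and $d\le n$, the critical dimension of the fused filter is $\log p=n^{\rho^2+o(1)}$ (Theorem 2 and Corollary 1). When $p/d$ is a positive power of $n$, the critical correlation is $\frac14\sqrt{\log\log n/\log n}$ (Theorem 3).
3. For an exponential response shifted on one half of the range of a feature, the two-slice filter attains the information limit, provided that $n\tau\to0$ and $1\ll\log(p/d)\ll\sqrt n$ (Theorem 4).

Theorem 2 also covers thresholds $\tau=n^{-a}$ with $0<a<1$ and competitors that depend on the response. In the Gaussian case with independent noise, it gives the exact exponent $1-a(1-\rho^2)$, where the bound of [16] can give at most $1-2a$.

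Sure screening is usually derived from uniform consistency of a marginal statistic, as in [8, 16] and in recent work [1, 6, 11]. That route is unavailable here. The counts that we use instead are the exceedance statistics of Mosteller [10], Rosenbaum [12], Tukey [14] and Haga [4]. Their nearly geometric null tails in the two-sample case, and their suitability for shifts of a finite endpoint, are classical; see also [5]. We also use linear bounds for empirical distribution functions [2, 13, 15]. To our knowledge, the connection with the log odds ratio filter and the screening boundaries below are new.

Section 2 relates the filter to exceedance counts. Section 3 states the main theorems, Section 4 applies them to regression models, and Section 5 discusses their scope. The proofs are in the appendix.

## 2. Log odds ratio filter

### 2.1. Framework

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where all marginal distributions are continuous. Put $U_j=F_{X_j}(X_j)$ and $V=F_Y(Y)$. A *tail* is an interval $B$ of the form $[0,v]$ or $[0,v)$, or the complement of one in $[0,1]$. Its length is $|B|=\Pr(V\in B)$.

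Fix a feature $X_j$ and an integer $2\le H\le n$. Slice $h$ consists of the observations whose $X_j$-rank lies in $((h-1)n/H,\,hn/H]$. Its size $n_h$ is $\lfloor n/H\rfloor$ or $\lceil n/H\rceil$. Let $N_h(B)$ count the observations in slice $h$ with $V_i\in B$, and write $u_h(B)=N_h(B)/n_h$ and $N(B)=\sum_hN_h(B)$.

For $0<\tau\le1/3$, let $\ell_\tau(u)$ be the logit of $u$ after truncation to $[\tau,1-\tau]$. The statistics (3.6) and (3.8) of [16], with the partitions recommended there, are

$$
\widehat R_j(H)=\max_{g,h}\sup_B\{\ell_\tau(u_g(B))-\ell_\tau(u_h(B))\},\qquad 
\widehat R_j^*=\sum_{H=3}^{M}\widehat R_j(H), \tag{2.1}
$$

where $M=\lceil\log n\rceil$. The fused filter keeps the set $\widehat{\mathcal A}$ of the $d$ features with the largest $\widehat R_j^*$. Ties may be broken in any way.

The quantities $p$, $d$ and $\tau$ depend on $n$, and all limits are taken as $n\to\infty$. We write $\Lambda=\log(p/d)$. A *noise feature* is one that is independent of $Y$.

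### 2.2. Exceedance counts

We rescale the statistics as

$$
S_j(H)=\frac{n\tau}{H(1-\tau)}\,e^{\widehat R_j(H)},\qquad 
S_j^*=\Big\{\prod_{H=3}^M S_j(H)\Big\}^{1/(M-2)}.
$$

Ranking by $S_j^*$ is the same as ranking by $\widehat R_j^*$. Define the exceedance count

$$
E_j(H)=\max\Big\{\max_gN_g(B):\ B\text{ is a tail with }\min_hN_h(B)=0\Big\}.
$$

This is the largest number of responses in one slice that lie beyond all responses in another. Let $W_j(H)$ be the largest odds ratio $u_g(1-u_h)/\{u_h(1-u_g)\}$ over triples $(g,h,B)$ with $0<u_g,u_h<1$.

**Proposition 1.** *The following statements hold for every sample without ties.*

(i) *If $N_h(B)\le\tau n_h$ for some $h$, then $S_j(H)\ge\max_gN_g(B)$. In particular, $S_j(H)\ge E_j(H)\ge1$.*

(ii) *If $\tau\le1/n$ and $H\{E_j(H)+1\}<n$, then*

$$
S_j(H)\le\max\left\{\frac{E_j(H)}{1-H\{E_j(H)+1\}/n},\ \frac{2n\tau}{H}W_j(H)\right\}.
$$

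Thus all tables without an empty cell are discounted by a factor of order $n\tau/H$. Since $W_j(H)\le(n/H)^2$, they play no role at all when $\tau\le n^{-3}$.

### 2.3. The level of the noise

Several results use the following assumption on the competing features.

**(C0)** There is a fixed finite set $\mathcal D\ni1$ such that $Y$ and the features $X_j$, $j\notin\mathcal D$, are mutually independent.

**Proposition 2.** *Assume (C0) and $\Lambda\to\infty$. Each conclusion below holds with probability tending to one.*

(i) *At least $d$ noise features have $S_j^*>\min\{\Lambda/22,\ n/(16M)\}$.*

(ii) *If $\tau\le1/n$ and $\Lambda=o(n/\log n)$, fewer than $d$ noise features have $S_j^*>2^{15}(\Lambda+\log M)$.*

For $\tau\le1/n$ and $\log\log n\le\Lambda\ll n/\log n$, the score needed to enter $\widehat{\mathcal A}$ is therefore of order $\log(p/d)$.

## 3. Theory

### 3.1. Regularity conditions

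Each condition below concerns one pair $(U,V)=(U_j,V)$. Inequalities for conditional probabilities are understood almost surely.

**(C1)** There is a function $\omega\ge1$ such that, for every tail $B$,

$$
|B|/\omega(U)\le\Pr(V\in B\mid U)\le\omega(U)|B|.
$$

**(C2)$_\kappa$** There are constants $c,A>0$ such that, for every tail with $|B|\le1/2$,

$$
\Pr(V\in B\mid U)\ge c\{U(1-U)\}^A|B|^\kappa.
$$

**(C3)$_\kappa$** There is an interval $J\subset[0,1]$ of positive length such that, for all sufficiently short tails $B$ at one fixed end of $[0,1]$,

$$
\Pr(U\in J\mid V)\le\min\{1/2,\ |B|^{\kappa-1}\}\quad\text{on }\{V\in B\}.
$$

If the untruncated statistic (1.1) is at most $r$, then (C1) holds with $\omega=e^r$, because a ratio of probabilities is no further from one than the corresponding odds ratio. The other two conditions describe how fast part of the range of the feature disappears from a tail of the response. Condition (C2) limits that speed, and (C3) guarantees it.

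### 3.2. Failure of the sure screening property

**Theorem 1.** *Assume (C0). Let the law of $(X_1,Y)$ be fixed and satisfy (C1). Then $\Pr(1\in\widehat{\mathcal A})\to0$ in each of the following cases.*

(i) *The function $\omega$ is bounded by $e^r$, $\tau\to0$, and*

$$
\log(p/d)\ge Ce^{3r}\Big(\frac{n\tau}{\log n}+\log\log n\Big),
$$

*where $C$ is an absolute constant.*

(ii) *All moments of $\omega(U_1)$ are finite, $\tau\le1/n$, and $\log(p/d)\ge(\log n)^\epsilon$ for some $\epsilon>0$.*

Take $\tau\le1/n$, $d\le n$ and $p=n^c$ with $c>1$. Under (C0), part (i) shows that a fixed feature can be screened surely only if its untruncated log odds ratio statistic is infinite. To keep a feature with a finite statistic at these dimensions, the threshold must be at least of order $(\log n)^2/n$.

### 3.3. Sure screening property and the critical dimension

We treat two ranges of the threshold together:

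$$
\tau\le1/n\ \text{ and }\ a=1,\qquad\text{or}\qquad \tau=n^{-a+o(1)}\ \text{ with }\ 0<a<1. \tag{3.1}
$$

**Theorem 2.** *Assume (3.1). Let $\mathcal D\ni1$ be a fixed finite set of features, each having a fixed copula with $Y$. Suppose that $|\mathcal D|\le d\le n$ and $\log p=n^{\xi+o(1)}$ with $\xi\ge0$. For $1\le\kappa_0<\kappa_1<\infty$, put*

$$
\xi^*=1-a\,\kappa_0/\kappa_1 .
$$

(i) *Suppose that the features in $\mathcal D$ satisfy (C3)$_\kappa$ for every $\kappa<\kappa_1$. Suppose that all other features satisfy (C2)$_\kappa$ for every $\kappa>\kappa_0$, with constants independent of $j$ and $n$. If $\xi<\xi^*$, then $\Pr(\mathcal D\subset\widehat{\mathcal A})\to1$.*

(ii) *Suppose that $X_1$ satisfies (C2)$_\kappa$ for every $\kappa>\kappa_1$. Suppose that the features outside $\mathcal D$ are conditionally independent given $Y$, and that they share a fixed copula with $Y$ satisfying (C3)$_\kappa$ for every $\kappa<\kappa_0$. If $\xi>\xi^*$, then $\Pr(1\in\widehat{\mathcal A})\to0$.*

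Part (i) places no restriction on the dependence among the features. Since $\xi^*>0$, it gives sure screening in exponentially high dimension with no lower bound on $\tau$. Independent noise corresponds to $\kappa_0=1$ in both parts.

### 3.4. Weak correlations

We next let the dependence vanish and consider smaller dimensions.

**Theorem 3.** *Assume (C0) with $\mathcal D=\{1\}$. Let $\tau\le1/n$ and $\log(p/d)=(\log n)^{\lambda+o(1)}$ for some $\lambda>0$. Let $(X_1,Y)$ have a Gaussian copula with correlation*

$$
\rho=b\sqrt{\frac{\log\log n}{\log n}},
$$

*where $b>0$ is fixed. Put $b^*=\lambda/4$ for $\lambda\le4$, and $b^*=\sqrt\lambda-1$ for $\lambda>4$. Then $\Pr(1\in\widehat{\mathcal A})$ tends to $1$ if $b>b^*$ and to $0$ if $b<b^*$.*

When $p/d$ is a positive power of $n$, we have $\lambda=1$ and $b^*=1/4$, whatever the power. By comparison, the guarantees for correlation screening and for the fused Kolmogorov filter allow signals that decay as a power of $n$ [3, 8].

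### 3.5. Optimality at an endpoint

Let $X_1,\dots,X_p$ be independent and uniform on $[0,1]$, and let $Z$ be an independent standard exponential variable. Write $\Pr_j$ for the law of the sample when

$$
Y=\theta\,\mathbb 1(X_j>1/2)+Z. \tag{3.2}
$$

**Theorem 4.** *Suppose that $k=\log_2(p/d)\to\infty$ and $k=o(\sqrt n)$. Let $\theta=2\gamma k/n$ for a fixed $\gamma>0$.*

(i) *If $\gamma>1$ and $n\tau\to0$, then the $d$ features with the largest two-slice statistics $\widehat R_\cdot(2)$ include $j$ with $\Pr_j$-probability tending to one.*

(ii) *If $\gamma<1$, then every rule $\widetilde{\mathcal A}$ that selects at most $d$ features satisfies $p^{-1}\sum_{j}\Pr_j(j\in\widetilde{\mathcal A})\to0$.*

The rule in (ii) may know $\theta$ and the error law, whereas the filter uses only ranks. The Kolmogorov distance between the two conditional laws in (3.2) is $1-e^{-\theta}$, which is of order $\log(p/d)/n$. This is far below the signal required by the guarantee in [8], which exceeds $\sqrt{\log p/n}$.

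## 4. Examples

### 4.1. Errors with logistic or heavier tails

Let $Y=f(X_1)+Z$, where $Z$ is independent of $X_1$ and has a density bounded by $cF_Z(1-F_Z)$. Logistic, Laplace and Student errors have this property. Since $u(1-u)$ is concave, the property survives the addition of any independent variable to $Z$.

The function $\operatorname{logit}F_Z$ is then $c$-Lipschitz, so

$$
\Pr(V\in B\mid X_1=x)\le e^{c|f(x)-f(x')|}\Pr(V\in B\mid X_1=x').
$$

Averaging over either argument and using Jensen's inequality gives (C1), with $\omega=\mathbb E\,e^{c|f(x)-f(X_1)|}$ at the feature value $x$. This function is bounded if $f$ is bounded, and it has all moments if $f(X_1)$ is normal. Theorem 1(i) and (ii) apply to these two cases respectively.

The feature $X_2$ in Example 3 of [16] is of the second kind. It is normal, and its error is an equal mixture of a normal and a Cauchy law. Table 3 of [16] reports the following selection frequencies for it under the log odds ratio filter.

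| | $p=500$ | $p=2000$ | $p=5000$ |
|---|---|---|---|
| $n=200$ | 0.250 | 0.135 | 0.152 |
| $n=400$ | 0.210 | 0.080 | 0.084 |

Doubling the sample size brings no improvement, although the Kolmogorov filter selects the same feature with frequency at least 0.945 in every case. This pattern is consistent with Theorem 1(ii).

### 4.2. Gaussian copulas

A Gaussian copula with correlation $\rho$ satisfies (C2)$_\kappa$ for $\kappa>1/(1-\rho^2)$ and (C3)$_\kappa$ for $\kappa<1/(1-\rho^2)$; see Appendix A.6. This gives the following consequence of Theorem 2.

**Corollary 1.** *Let $\tau,\mathcal D,d$ and $p$ be as in Theorem 2, and fix $0\le r_0<r_1<1$. Suppose that each $(X_j,Y)$ has a Gaussian copula with correlation $\rho_j$, where $r_1\le|\rho_j|<1$ on $\mathcal D$ and $|\rho_j|\le r_0$ outside $\mathcal D$. Then $\Pr(\mathcal D\subset\widehat{\mathcal A})\to1$ if*

$$
\xi<1-a\,\frac{1-r_1^2}{1-r_0^2}. \tag{4.1}
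$$

*Suppose also that $|\rho_1|=r_1$, and that the features outside $\mathcal D$ have $\rho_j=r_0$ and are conditionally independent given $Y$. If the strict inequality (4.1) is reversed, then $\Pr(1\in\widehat{\mathcal A})\to0$.*

For $\tau\le1/n$ the critical exponent is $(r_1^2-r_0^2)/(1-r_0^2)$. Against independent noise, it is the squared correlation.

For instance, let $Y=X_1+Z$ with $X_1$ standard normal, $\tau\le 1/n$, $d\le n$ and independent noise features. If $Z$ is standard normal, the filter works up to $\log p=n^{1/2+o(1)}$. If $Z$ is logistic with the same variance, it already fails at $p=n^2$.

The same bounds apply to the procedure SVS-I of [16]. That procedure adds to $\widehat{\mathcal A}$ the $d_2$ remaining features $X_k$ with the largest values of $\max_{j\in\widehat{\mathcal A}}\widehat R^*_{X_k|X_j}$. Here $\widehat R^*_{X_k|X_j}$ is (2.1) with $X_k$ in place of $Y$.

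**Corollary 2.** *Assume the conditions of the first assertion of Corollary 1, and let the features have a Gaussian copula. Fix $0\le q_0<q_1<1$ and a finite set $\mathcal D_2$, disjoint from $\mathcal D$, with $|\mathcal D_2|\le d_2$. Suppose that:*

- *each feature in $\mathcal D_2$ has a fixed absolute copula correlation in $[q_1,1)$ with some fixed feature in $\mathcal D$;*
- *each feature outside $\mathcal D\cup\mathcal D_2$ has absolute copula correlation at most $q_0$ with every other feature.*

*If also $\xi<1-a(1-q_1^2)/(1-q_0^2)$, then SVS-I keeps $\mathcal D\cup\mathcal D_2$ with probability tending to one.*

## 5. Discussions

The threshold of the log odds ratio filter is a tuning parameter that determines which features can be found. Below $1/n$, it makes the filter respond to features that empty a tail of the response over part of their range. This can be optimal, as Theorem 4 shows. It can also hide a strong location effect, as Theorem 1 shows. The results thus give a theoretical reason for the advice in [16] to combine the filter with the Kolmogorov filter.

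Our theorems concern continuous variables, quantile slices and the full supremum in (2.1). The implementation in [16] permits a grid of response values, and a grid that avoids the extremes defines a different statistic. The results are asymptotic, and the iterated logarithms in Theorem 3 suggest slow convergence. We have not treated the critical cases $\xi=\xi^*$, $b=b^*$ and $\gamma=1$, or the procedure SVS-II.

## Appendix

We drop the index $j$ when one feature is under discussion. In asymptotic arguments, $n$ is assumed to be large. We use $n/(2H)\le n_h\le2n/H$ and $n_h\le2n_g$ without comment. Since $\ell_\tau(1-u)=-\ell_\tau(u)$, replacing $(g,h,B)$ by $(h,g,B^c)$ changes neither the difference in (2.1) nor the odds ratio.

### A.1. Proof of Proposition 1

(i) If $u_h\le\tau$, then $\ell_\tau(u_h)=\log\{\tau/(1-\tau)\}$. Hence $S(H)\ge(n/H)e^{\ell_\tau(u_g)}$ for every $g$. If $N_g\ge1$ and $u_g\le1-\tau$, this is at least $(n/H)N_g/(n_g-N_g)\ge N_g$, because $n_g-1\le n/H$. If $u_g>1-\tau$, it equals $(n/H)(1-\tau)/\tau\ge2n/H\ge N_g$. A tail containing only the smallest response shows that $E(H)\ge1$.

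(ii) When $\tau\le1/n$, truncation affects only the proportions $0$ and $1$. The tail just used shows that $\widehat R(H)>0$, so a maximizing triple has $u_g>u_h$. If $0<u_h<u_g<1$, then $e^{\widehat R(H)}\le W(H)$, which gives the second term. Otherwise we may assume $u_h=0$, by the symmetry above. Then $N_g\le E(H)$, and

$$
S(H)\le\frac nH\cdot\frac{E(H)}{n/H-1-E(H)}.\qquad\square
$$

### A.2. Two lemmas

Given the observed values of the feature, the $V_i$ are independent. The count $N_h(B)$ has conditional mean

$$
\mu_h(B)=\sum_{i\text{ in slice }h}\Pr(V_i\in B\mid U_i).
$$

For $x\ge8$, let $\Omega_x$ be the event that

$$
N_h(B)\le4\max\{\mu_h(B),x\},\qquad \mu_h(B)\le\max\{4N_h(B),x\} \tag{A.1}
$$

for all tails and all slices of the partitions in use. The next lemma is a standard type of linear bound [13, 15]. We include its proof.

**Lemma 1.** *For one slice, (A.1) fails for some tail with probability at most $8e^{-x/8}$. The same holds with $N(B)$ and $n|B|$ in place of $N_h(B)$ and $\mu_h(B)$. For the fused filter, $\Pr(\Omega_x^c)\le8M^2e^{-x/8}$.*

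*Proof.* Condition on the feature and consider the lower tails. For $t\in\{x,2x,4x,\dots\}$, let $B_t^-$ be the union of those with $\mu_h\le t$. Let $B_t^+$ be the intersection of those with $\mu_h\ge t$, if any exist. The tails are nested, so $\mu_h(B_t^-)\le t\le\mu_h(B_t^+)$. Chernoff's bounds give

$$
\Pr\{N_h(B_t^-)\ge2t\}\le e^{-t/3},\qquad \Pr\{N_h(B_t^+)\le t/2\}\le e^{-t/8}.
$$

Suppose that none of these events occurs. The first inequality in (A.1) follows by taking the least $t\ge\mu_h(B)$. The second is trivial if $\mu_h(B)\le x$. Otherwise it follows by taking the greatest $t\le\mu_h(B)$.

Summing over $t$ and over both ends gives at most $4\sum_{l\ge0}e^{-2^lx/8}\le8e^{-x/8}$. The argument for $N(B)$ is the same, without conditioning. The fused filter uses at most $M^2$ slices. $\square$

**Lemma 2.** *Fix a partition, and let $K\ge1$, $0<\eta\le1$ and $x\ge8$. The hypotheses below are required for all $g,h$ and all tails with $|B|\le1/2$.*

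(a) *If $N_g(B)\le K\max\{N_h(B),x\}$ and $N_g(B^c)\ge\eta n_g$, then*

$$
S(H)\le\frac{8K}{\eta}\max\Big\{\frac{n\tau}H,\,x\Big\},\qquad W(H)\le\frac{2Kx}{\eta}.
$$

(b) *If $\mu_g(B)\le K\max\{\mu_h(B),x\}$ and $\mu_g(B^c)\ge\eta n_g>x$, then on $\Omega_x$ both bounds hold with an additional factor $64$.*

*Proof.* By symmetry, it suffices to consider $|B|\le1/2$. If the difference in (2.1) is positive, then $u_g>\tau$ and $u_h<1-\tau$. Its exponential is then at most

$$
\frac{u_g}{(1-u_g)\max(u_h,\tau)}\le\frac{2K}{\eta}\,\frac{\max(N_h,x)}{\max(N_h,\tau n_h)}\le\frac{2K}\eta\max\Big\{1,\frac{2Hx}{n\tau}\Big\}.
$$

The last expression exceeds one, so it also covers nonpositive differences. Multiplying by $2n\tau/H$ bounds $S(H)$. If $N_h\ge1$, the odds ratio is at most $2N_g/(\eta N_h)\le2Kx/\eta$. This proves (a).

Under the hypotheses of (b), (A.1) gives those of (a) with $16K$ and $\eta/4$. $\square$

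### A.3. Proof of Proposition 2

(i) We first show that a noise feature satisfies

$$
\Pr(S^*>k)\ge e^{-21k},\qquad 1\le k\le n/(16M). \tag{A.2}
$$

List the observations in increasing order of the response. Their feature ranks form a uniform random permutation. Put $T_H=\lceil3kH^2/M\rceil$, so that $T_M\le n/4$. For $i\le T_M$, let $H(i)$ be the least $H\ge3$ with $T_H\ge i$.

Consider the event that, for every $i\le T_M$, observation $i$ avoids the top slice of partition $H(i)$. The top slices decrease with $H$. On this event, the first $T_H$ observations therefore avoid the top slice of partition $H$, and

$$
S(H)\ge E(H)\ge T_H/H\ge3kH/M.
$$

The geometric mean of $3,\dots,M$ is at least $(M!)^{1/M}\ge M/e$. Hence $S^*\ge3k/e>k$.

Given the previous ranks, observation $i$ falls in its forbidden slice with probability at most

$$
\frac{\lceil n/H(i)\rceil}{n-T_M}\le\frac{3}{2H(i)}\le\frac12.
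$$

Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the event has probability at least $\exp\{-3\sum_i1/H(i)\}$. Summation by parts gives

$$
\sum_{i\le T_M}\frac1{H(i)}=\frac{T_M}M+\sum_{H=3}^{M-1}\frac{T_H}{H(H+1)}\le6k+1\le7k.
$$

This proves (A.2).

Under (C0), the permutations belonging to the features outside $\mathcal D$ are independent. Take $k=\min\{\Lambda/22,\,n/(16M)\}$. The number of these features with $S_j^*>k$ is binomial, with mean at least $(p/2)e^{-21k}\ge(d/2)e^{\Lambda/22}$. By Chebyshev's inequality, it is at least $d$ with probability tending to one.

(ii) For a noise feature, $\mu_h(B)=n_h|B|$. Apply Lemma 2(b) with $K=2$, $\eta=1/2$ and $x=16(\Lambda+\log M)=o(n/M)$. This gives

$$
\Pr(S^*>2^{11}x)\le8M^2e^{-x/8}=8e^{-2\Lambda}.
$$

By Markov's inequality, the probability that $d$ or more noise features exceed this level is at most $8e^{-\Lambda}$. $\square$

### A.4. Proof of Theorem 1

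Let $Q$ be the largest average of $\omega(U_i)$ over a slice of any of the partitions. Condition (C1) and the inequality between harmonic and arithmetic means give

$$
n_h|B|/Q\le\mu_h(B)\le Qn_h|B|.
$$

Take $x=24\log M$, so that $\Pr(\Omega_x)\to1$. If $Q<n/(4Mx)$, Lemma 2(b) applies with $K=2Q^2$ and $\eta=1/(2Q)$. On $\Omega_x$ it yields

$$
S_1(H)\le2^{11}Q^3\max\{n\tau/H,x\}\le2^{11}Q^3\,\frac MH\max\{n\tau/M,x\}.
$$

Taking geometric means, we obtain

$$
S_1^*\le2^{11}e\,Q^3\max\{n\tau/M,\ 24\log M\}. \tag{A.3}
$$

In case (i), $Q\le e^r$. The right side of (A.3) is $o(n/M)$, and it is less than $\Lambda/22$ if $C$ is large enough.

In case (ii), fix $t>\max(1,3/\epsilon)$. Jensen's inequality gives

$$
Q^t\le\frac{2M}n\sum_{i=1}^n\omega(U_i)^t=O_P(M).
$$

Hence $S_1^*=O_P(M^{3/t}\log M)$, which is both $o_P(\Lambda)$ and $o_P(n/M)$.

In both cases, Proposition 2(i) shows that at least $d$ features strictly outrank $X_1$ with probability tending to one. $\square$

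### A.5. Proof of Theorem 2

**Lemma 3.** *Assume (3.1) and (C2)$_\kappa$ with $\kappa\ge1$, and fix $\zeta\in(1-a,1)$. There is a constant $C$, depending only on $c,A$ and $\kappa$, such that for large $n$,*

$$
\Pr\big\{S^*>(\log n)^Cn^{1-(1-\zeta)/\kappa}\big\}\le\exp(-n^\zeta/9).
$$

*The bound is uniform over laws with the same constants in (C2)$_\kappa$.*

*Proof.* Put $x=n^\zeta$ and $\delta=1/(16M)$. Except with probability $e^{-n/(24M)}$, at most $n/(4M)$ of the $U_i$ lie outside $[\delta,1-\delta]$. Every slice then has at least $n/(4M)$ observations inside this interval. By (C2)$_\kappa$,

$$
\mu_h(B)\ge n|B|^\kappa/D\qquad\text{for }|B|\le1/2,
$$

where $D\ge1$ is a fixed power of $\log n$. Assume also that $\Omega_x$ and the bound on $N(B)$ in Lemma 1 hold. The total probability excluded is at most $e^{-x/9}$.

Let $|B|\le1/2$ and $z=\max\{N_h(B),x\}$. By (A.1), $n|B|^\kappa\le4Dz$. Therefore

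$$
n|B|\le4D(n/z)^{1-1/\kappa}z\le4D(n/x)^{1-1/\kappa}z.
$$

It follows that

$$
N_g(B)\le N(B)\le4\max\{n|B|,x\}\le16D(n/x)^{1-1/\kappa}z.
$$

The complement $B^c$ contains a tail of length $1/2$. Thus $\mu_g(B^c)\ge2^{-\kappa}n/D>x$, and $N_g(B^c)\ge2^{-\kappa-2}n_g/D$. Since $n\tau\le x$, Lemma 2(a) gives

$$
S(H)\le2^{\kappa+9}D^2\,n^{1-1/\kappa}x^{1/\kappa}
$$

for every $H$. $\square$

**Lemma 4.** *Assume (3.1), and let the copula be fixed and satisfy (C3)$_\kappa$. For each $s\in(0,1)$, there is a sequence $t_n=n^{1-s-o(1)}$ with the following properties.*

(a) *If $s\kappa>a$, then $\Pr(S^*\ge t_n)\to1$.*

(b) *With probability tending to one, $\Pr(S^*\ge t_n\mid V_1,\dots,V_n)\ge\frac12\exp(-4n^{1-s\kappa})$.*

*Proof.* Let $B$ be the tail of length $n^{-s}$ at the end specified in (C3)$_\kappa$. Consider three events:

1. $n|B|/2\le N(B)\le2n|B|$;
2. at least $n|J|/4$ observations have $U_i\in J$;
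3. at most $n\tau/(2M)$ observations have both $U_i\in J$ and $V_i\in B$.

Suppose that all three occur, and let $H\ge H_0=\lceil16/|J|\rceil$. The observations with $U_i\in J$ occupy at least $4n/H$ consecutive ranks, so they include a whole slice $h$. This slice has $N_h(B)\le\tau n_h$. Proposition 1(i) gives $S(H)\ge N(B)/H\ge n^{1-s}/(2M)$. For the remaining partitions, $S(H)\ge1$. Hence

$$
S^*\ge t_n:=\{n^{1-s}/(2M)\}^{1-H_0/(M-2)}.
$$

For (a), the first two events have probability tending to one. The count in the third has mean at most $n^{1-s\kappa}$. If $a=1$, this mean tends to zero. If $a<1$, it is $o(n\tau/M)$. Markov's inequality applies in either case.

For (b), put $\pi(v)=\Pr(U\in J\mid V=v)$, so that $\mathbb E\,\pi(V)=|J|$. With probability tending to one, the responses satisfy the first event and $\sum_{V_i\notin B}\pi(V_i)\ge n|J|/2$. Condition on such responses. The observations with $V_i\notin B$ alone produce the second event with probability at least $1/2$. Independently, no observation with $V_i\in B$ has $U_i\in J$ with probability

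$$
\prod_{V_i\in B}\{1-\pi(V_i)\}\ge\exp\{-2N(B)|B|^{\kappa-1}\}\ge\exp(-4n^{1-s\kappa}).\qquad\square
$$

*Proof of Theorem 2.* (i) Choose $\zeta$ with $\max(\xi,1-a)<\zeta<\xi^*$. Then $a/\kappa_1<(1-\zeta)/\kappa_0$. We can therefore choose $0<\kappa<\kappa_1$, $\kappa'>\kappa_0$ and $s$ such that

$$
a/\kappa<s<(1-\zeta)/\kappa'.
$$

By Lemma 4(a), every feature in $\mathcal D$ has $S_j^*\ge n^{1-s-o(1)}$ with probability tending to one. By Lemma 3, all other features have $S_j^*\le n^{1-(1-\zeta)/\kappa'+o(1)}$, except with probability $p\exp(-n^\zeta/9)\to0$. The features in $\mathcal D$ thus occupy the first $|\mathcal D|$ places.

(ii) Now $(1-\xi)/\kappa_0<a/\kappa_1$. Choose a positive $s$ strictly between these two numbers. Then choose $\kappa<\kappa_0$, $\kappa'>\kappa_1$ and $\zeta\in(1-a,1)$ such that

$$
1-s\kappa<\xi,\qquad s<(1-\zeta)/\kappa'.
$$

Let $t_n$ be the sequence from Lemma 4 for the common copula of the competitors. Lemma 3 gives $\Pr(S_1^*<t_n)\to1$.

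Given the responses, the number of competitors with $S_j^*\ge t_n$ is binomial. By Lemma 4(b), with probability tending to one its mean is at least

$$
\tfrac12(p-|\mathcal D|)\exp(-4n^{1-s\kappa})=\exp(n^{\xi+o(1)}).
$$

Since $\xi>0$ and $d\le n$, this number exceeds $d$ with probability tending to one. $\square$

### A.6. Proofs of Corollaries 1 and 2

We may take $(X,Y)$ standard bivariate normal with $\rho\ge0$. Write $\sigma^2=1-\rho^2$ and $\bar\Phi=1-\Phi$. A tail with $|B|\le1/2$ has length $\bar\Phi(y)$ for some $y\ge0$.

For (C3), take $J=[1/2,1]$. On $\{Y\le-y\}$,

$$
\Pr(X\ge0\mid Y)\le\bar\Phi(\rho y/\sigma)\le\tfrac12e^{-\rho^2y^2/(2\sigma^2)}.
$$

Since $|B|=e^{-(1+o(1))y^2/2}$ and $\rho^2/\sigma^2=1/\sigma^2-1$, condition (C3)$_\kappa$ holds for $\kappa<1/\sigma^2$.

For (C2), fix $\epsilon>0$. There is $c_\epsilon>0$ such that $\bar\Phi(z)\ge c_\epsilon e^{-(1+\epsilon)z^2/2}$ for $z\ge0$. At either end,

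$$
\Pr(V\in B\mid X=x)\ge\bar\Phi\Big(\frac{y+|x|}\sigma\Big)\ge c_\epsilon\exp\Big\{-\frac{(1+\epsilon)^2}{2\sigma^2}\Big(y^2+\frac{x^2}\epsilon\Big)\Big\}.
$$

Now $e^{-y^2/2}\ge|B|$ and $e^{-x^2/2}\ge\Phi(x)\bar\Phi(x)$. This proves (C2)$_\kappa$ for $\kappa=(1+\epsilon)^2/\sigma^2$. Replacing $\sigma^2$ by $1-r_0^2$ makes the bound uniform over $|\rho|\le r_0$.

Corollary 1 follows from Theorem 2 with $\kappa_i=1/(1-r_i^2)$.

For Corollary 2, repeat the proof of Theorem 2(i) with $\kappa_i=1/(1-q_i^2)$ and a union bound over at most $p^2$ ordered pairs. With probability tending to one, the statistic linking each member of $\mathcal D_2$ to its partner in $\mathcal D$ exceeds every $\widehat R^*_{X_k|X_j}$ with $k\notin\mathcal D\cup\mathcal D_2$ and $j\ne k$. When also $\mathcal D\subset\widehat{\mathcal A}$, the members of $\mathcal D_2\setminus\widehat{\mathcal A}$ come first in the second step. $\square$

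### A.7. Proof of Theorem 3

Put $L=\log\log n$ and $\psi(b)=(1+b)^2-(1-b)_+^2$. The function $\psi$ is strictly increasing, and $\psi(b^*)=\lambda$. Both levels in Proposition 2 equal $e^{(\lambda+o(1))L}$. It therefore suffices to prove that

$$
L^{-1}\log S_1^*\to\psi(b)\quad\text{in probability.} \tag{A.4}
$$

Take $(X,Y)=(X_1,Y)$ standard bivariate normal, with $\sigma^2=1-\rho^2\to1$. In this proof, $X_i$ denotes the $i$-th observation of $X$. Define $c_1,c_2$ by $\bar\Phi(c_1)=2L/M$ and $\bar\Phi(c_2)=1/(4M)$. Both are asymptotic to $\sqrt{2L}$. Call a partition *fine* if $H\ge M/L$. All but a proportion $O(1/L)$ of the partitions are fine.

With probability tending to one, at least $3nL/(2M)$ observations exceed $c_1$, and each of $\{X>c_2\}$ and $\{X<-c_2\}$ contains at most $n/(3M)$ observations. On this event:

- the top slice of every fine partition lies in $\{X\ge c_1\}$;
- every bottom slice contains all observations with $X<-c_2$;
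- at least a quarter of every slice satisfies $|X|\le c_2$.

*Lower bound.* Fix $s$ with $(1-b)_+^2<s<(1+b)^2$, and define $y$ by $n\bar\Phi(y)=e^{sL}$. Then $\rho y\sim b\sqrt{2L}$, and

$$
\Pr(X\ge c_1\mid Y\le-y)\le\bar\Phi\Big(\frac{c_1+\rho y}\sigma\Big)=e^{-\{(1+b)^2+o(1)\}L},
$$

$$
\Pr(X<-c_2\mid Y\le-y)\ge\bar\Phi\Big(\frac{c_2-\rho y}\sigma\Big)=e^{-\{(1-b)_+^2+o(1)\}L}.
$$

With probability tending to one, the tail $\{Y\le-y\}$ thus contains no observation with $X\ge c_1$, and at least $e^{\{s-(1-b)_+^2-o(1)\}L}$ observations with $X<-c_2$. The latter number is a lower bound on $E(H)$ for every fine partition. Use $S(H)\ge1$ for the other partitions, and let $s\uparrow(1+b)^2$. This gives the lower bound in (A.4).

*Upper bound.* Daniels' theorem [2, 13] states that the empirical distribution function $G_n$ of a uniform sample satisfies $\Pr\{\sup_{0<u\le1}G_n(u)/u\ge L\}=1/L$ for $L\ge1$. We may therefore assume that

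$$
\#\{i:X_i\le z\}\le Ln\Phi(z)\quad\text{for all }z,
$$

and likewise for $-X$. By symmetry, consider the tail $B$ corresponding to $\{Y\le-y\}$ with $y\ge0$. Its conditional probability given $X=z$ decreases in $z$. Integrating over its level sets gives

$$
\mu_g(B)\le Ln\bar\Phi(y). \tag{A.5}
$$

For a fine partition, $n_g\le n\Phi(-c_1)$. Slice $g$ then has at most $Ln\Phi(\min\{z,-c_1\})$ observations below $z$, and the same argument gives

$$
\mu_g(B)\le Ln\Pr(X\le-c_1,\ Y\le-y). \tag{A.6}
$$

If $y>\sqrt{2\log n}$, then (A.5) gives $\mu_g(B)\le L$. Otherwise write $y=t\sqrt{2\log n}$. The following estimates are uniform over $t\in[0,1]$.

Given $Y\le-y$, the overshoot $-Y-y$ has density proportional to $e^{-yu-u^2/2}$ on $u>0$. It is therefore stochastically smaller than a half-normal variable. Consequently $-X$ is stochastically smaller than $\rho y+\rho|Z'|+\sigma Z$, where $Z,Z'$ are independent standard normal variables. For a fine partition, (A.6) now gives

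$$
\mu_g(B)\le2Ln\bar\Phi(y)\,\bar\Phi(c_1-\rho y)\le n\bar\Phi(y)\,e^{-\{(1-bt)_+^2+o(1)\}L}.
$$

For a lower bound on $\mu_h(B)$, use $\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$ for $z\ge0$, together with

$$
\frac{(y+\rho c_2)^2}{2\sigma^2}-\frac{y^2}2=\{b^2t^2+2bt+o(1)\}L.
$$

Every slice of every partition then satisfies

$$
\mu_h(B)\ge\frac n{8M}\bar\Phi\Big(\frac{y+\rho c_2}\sigma\Big)\ge n\bar\Phi(y)\,e^{-\{(1+bt)^2+o(1)\}L}.
$$

Finally, for all $y\ge0$ we have $\mu_g(B^c)\ge(n_g/4)\bar\Phi(\rho c_2/\sigma)\ge n_g/10$, since $\rho c_2\to0$.

Apply Lemma 2(b) with $x=24\log M$ and $\eta=1/10$. Because $\psi(bt)\le\psi(b)$, we can take $K=e^{\{\psi(b)+o(1)\}L}$ for fine partitions. By (A.5), we can take $K=e^{O(L)}$ for the others. Averaging $\log S(H)$ gives the upper bound in (A.4). $\square$

### A.8. Proof of Theorem 4

Let $T$ count the observations with $Y_i\le\theta$. It is binomial with mean $n(1-e^{-\theta})/2\sim\gamma k$, so $T/k\to\gamma$ in probability.

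(i) All these observations have $X_j\le1/2$. Choose $\delta_n$ with $n^{-1/2}\ll\delta_n\ll1/k$. With probability tending to one, every observation with $X_j\le1/2-\delta_n$ belongs to the lower slice. The expected number with $Y\le\theta$ and $X_j>1/2-\delta_n$ is at most $n\theta\delta_n\to0$. Hence $S_j(2)\ge E_j(2)\ge T$ with probability tending to one.

Now consider a noise feature, and let $1\le t\le n$ be an integer. The event $E(2)\ge t$ requires the $t$ smallest or the $t$ largest responses to lie in one slice. Thus

$$
\Pr\{E(2)\ge t\}\le4(\lceil n/2\rceil/n)^t\le4e\,2^{-t}.
$$

Apply Lemmas 1 and 2(b) to the two slices, with $K=2$, $\eta=1/2$ and $x=8k$. They give $W(2)\le2^{12}k$ except with probability $16e^{-k}$. On that event, $n\tau W(2)=o(k)$.

Fix $1<\gamma''<\gamma'<\gamma$. Proposition 1(ii) yields

$$
\Pr\{S(2)\ge\gamma'k\}\le4e\,2^{-\gamma''k}+16e^{-k}=o(d/p).
$$

By Markov's inequality, with probability tending to one fewer than $d$ noise features reach $\gamma'k$, while $S_j(2)>\gamma'k$.

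(ii) We use a standard change of measure. Under $\Pr_0$, let $Y$ have the same marginal law but be independent of all the features. Put $\mathcal L_j=d\Pr_j/d\Pr_0$ and $\beta=\tanh(\theta/2)$.

Under $\Pr_j$, an observation with $Y\le\theta$ contributes the factor $2$ to $\mathcal L_j$. Any other observation contributes $1\pm\beta$, with conditional probabilities $(1\pm\beta)/2$. The logarithm of the latter factor has mean and variance $O(\theta^2)$. Since $n\theta^2\to0$,

$$
\log_2\mathcal L_j=T+o_P(1)=\{\gamma+o_P(1)\}k.
$$

Fix $\gamma<\gamma'<1$. Then

$$
\Pr\nolimits_j(j\in\widetilde{\mathcal A})\le\Pr\nolimits_j(\mathcal L_j>2^{\gamma'k})+2^{\gamma'k}\Pr\nolimits_0(j\in\widetilde{\mathcal A}).
$$

The first term does not depend on $j$ and tends to zero. The average of the second over $j$ is at most $2^{\gamma'k}d/p=2^{-(1-\gamma')k}\to0$. $\square$
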